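# Calibrated Replay for Off-Policy Policy Search: Beyond the ε⁻³ Rate under Bounded Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced policy gradient methods reach $\|\nabla J\|\le\epsilon$ with $O(\epsilon^{-3})$ samples, and this rate is often called optimal. We show that replaying off-policy data can do better. Assume bounded scores and log-policy Hessians, bounded emphatic traces, and a uniformly mixing behavior chain. For every such policy class, in any dimension, a polynomial-time algorithm finds an $\epsilon$-stationary point of the counterfactual objective after observing only $\tilde O(\epsilon^{-2})$ rewards. Its output is at most $\epsilon$ worse than the initial policy. It reads one behavior trajectory of length
$$\tilde O\big(\epsilon^{-2}+\min\{\sqrt\kappa\,\epsilon^{-2},\ \sqrt d\,\epsilon^{-3/2},\ \epsilon^{-3}\}\big),$$
where $d$ is the number of parameters and $\kappa$ bounds the nuclear norm of the log-policy Hessian. We also show that $\Omega(\epsilon^{-2})$ rewards are necessary. The trajectory length is therefore optimal up to logarithms when $d\le1/\epsilon$, and for log-linear policies of any dimension. The algorithm stores its data and is not memory-efficient.

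## 1 Introduction

*Off-policy policy search* asks an agent to improve a policy $\pi_\theta$ using data from a fixed behavior policy $\mu$. The objective is nonconcave, so the usual target is a point with $\|\nabla J(\theta)\|\le\epsilon$. ACE [Imani et al., 2018] and GeoffPAC [Zhang et al., 2019] estimate the gradient with emphatic weights. Lyu et al. [2020] combine these estimates with STORM [Cutkosky and Orabona, 2019] and report $O(\epsilon^{-3})$ samples for the resulting algorithm, VOMPS. (They measure the squared norm, so their exponent reads $3/2$.)

*Stochastic variance reduction* gives the same rate on-policy [Xu et al., 2020]. The rate is commonly regarded as optimal because of a lower bound for high-dimensional black-box oracles [Arjevani et al., 2023]. Off-policy search, however, has more structure. The data do not depend on $\theta$ and can be replayed, the policy class is known, and rewards enter linearly. Estimating one gradient takes about $\epsilon^{-2}$ samples. Must the whole search cost more than that? Plain replay does not settle the question, because the iterates can overfit the buffer, and uniform convergence costs $\tilde O(d\epsilon^{-2})$ samples.

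In this paper we propose **CA**librated **R**eplay **P**olicy **S**earch (CARPS). Under smoothness, bounded traces and uniform mixing (Assumptions 1–3), it has two guarantees. **(1)** It reads only $\tilde O(\epsilon^{-2})$ transitions when the log-policy Hessian has bounded nuclear norm, whatever the dimension. For general classes it reads $\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$, which improves on both $\epsilon^{-3}$ and $d\epsilon^{-2}$ throughout $1\ll d\ll\epsilon^{-3}$. **(2)** For every class and every dimension, it needs the reward on only $\tilde O(\epsilon^{-2})$ transitions, out of at most $\tilde O(\epsilon^{-3})$. The $\epsilon^{-2}$ bounds are optimal up to logarithms. The analysis joins variance reduction with adaptive data analysis, where the closest work is that of Gribelyuk et al. [2026].

Sec. 2 gives the background. Sec. 3 presents the algorithm and its guarantees, and Sec. 4 gives examples and the lower bound. Sec. 5 discusses related work and Sec. 6 concludes. All proofs are in the Appendix.

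## 2 Preliminaries

### 2.1 Stochastic Variance Reduction and Sample Reuse

Let $P$ be the law of a pair $(z,y)$ with $|y|\le1$, and write $Pf$ for the mean of $f$. We call $(z,y)$ a *rewarded* sample and $z$ alone a *reward-free* sample. Consider
$$F(\theta)=\mathbb E[\,y\,\Omega(\theta;z)\,],\qquad\theta\in\mathbb R^d,$$
where $\Omega$ is known and twice continuously differentiable in $\theta$. Suppose that, for all $\theta$ and $z$ and a given starting point $\theta_0$,
$$\|\nabla\Omega\|\le G,\qquad\|\nabla^2\Omega\|\le L,\qquad\|\nabla^2\Omega\|_*\le K,\qquad\sup F-F(\theta_0)\le\Delta.\tag{1}$$
Here $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_*$ is the nuclear norm.

SPIDER [Fang et al., 2018] and STORM estimate differences of successive gradients from fresh samples. They spend about $\epsilon^{-2}$ samples per unit of distance, along a path of length about $1/\epsilon$.

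To reuse samples, we express the search through *queries*. A query is a function $q(z)\in[-1,1]$, and an answer is *$\alpha$-accurate* if it lies within $\alpha$ of $P(yq)$. Each query may depend on earlier answers. We write $\chi(x)=\max\{-1,\min\{x,1\}\}$.

### 2.2 Reinforcement Learning and Off-Policy Policy Search

We consider a Markov decision process with discount $\gamma\in[0,1)$ and possibly random rewards $r_t\in[-1,1]$. The behavior policy $\mu$ is known and covers every $\pi_\theta$. Its state kernel $P_\mu$ has stationary distribution $d_\mu$. Let $\rho_t=\pi_\theta(a_t|s_t)/\mu(a_t|s_t)$.

For $\hat\gamma\in[0,1)$ and an interest function $\hat i$ with values in $[0,1]$, the *counterfactual objective* [Zhang et al., 2019] is
$$J(\theta)=\sum_sd_{\hat\gamma}(s)\,\hat i(s)\,V_{\pi_\theta}(s),\qquad d_{\hat\gamma}=(1-\hat\gamma)(I-\hat\gamma P_{\pi_\theta}^\top)^{-1}d_\mu .$$
The case $\hat\gamma=0$ is the excursion objective of ACE. Put $\bar\gamma=\max\{\gamma,\hat\gamma\}$.

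A saturated softmax policy can be nearly stationary and still be poor. We therefore ask for an **$\epsilon$-solution**, meaning a point $\theta$ with
$$\|\nabla J(\theta)\|\le\epsilon\qquad\text{and}\qquad J(\theta)\ge J(\theta_0)-\epsilon .$$

## 3 Algorithm Design and Analysis

### 3.1 CARPS Algorithm Design

CARPS consists of emphatic weights, a replay oracle and an actor. Its hyperparameters are listed in Appendix A.

*First*, we form the **emphatic weights**. Cut the trajectory into well-separated segments $z=(s_1,a_1,\dots,s_H,a_H)$, and let $y=r_H$ be the last reward of a segment. Starting from $C_1=1-\hat\gamma$ and $M_1=\hat i(s_1)C_1$, set
$$C_t=\hat\gamma\rho_{t-1}C_{t-1}+1-\hat\gamma,\qquad M_t=\gamma\rho_{t-1}M_{t-1}+\hat i(s_t)C_t,\qquad\Omega(\theta;z)=\rho_HM_H.\tag{2}$$
Here $M_t$ is the follow-on trace of GeoffPAC, with the trace $C_t$ in place of a learned density ratio. For $H$ logarithmic in $1/\epsilon$, the function $F=\mathbb E[y\Omega]$ approximates $J$ in value and in gradient.

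*Second*, we build the **replay oracle**. It holds $m=O(\log(2/\alpha))$ independent rewarded buffers $S_1,\dots,S_m$, each of size $n$, with empirical measures $\hat P_j$. Define
$$D_1q=\hat P_1(yq),\qquad D_jq=\hat P_j(yq)-\hat P_{j-1}(yq)\quad(j\ge2).$$
Level $j$ learns a function $w_j(z)$ so that $32\,\nu(\chi(w_j)q)$ predicts $D_jq$, where $\nu$ is a reference measure on reward-free samples. The resulting *reward model* is $\hat r=32\sum_j\chi(w_j)$. Means under $\nu$ are evaluated in one of two ways.

- In *buffer mode*, $\nu$ is the empirical measure of a reward-free buffer $S_0$ of size $n_0$. An evaluation is the exact value plus $\mathrm{Lap}(\tau/(3\lambda))$ noise.
- In *population mode*, $\nu$ is the true law of $z$, and an outside source supplies approximate evaluations.

> **Algorithm 1: Calibrated replay oracle**
>
> Set $w_1=\dots=w_m=0$ and $\Gamma_j=2^{m-j}$. Draw $Z\sim\mathrm{Lap}(\tau/(3\lambda))$.
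>
> On a query $q$, do the following for $j=1,\dots,m$.
>
> 1. Obtain an evaluation $b_j$ of $32\,\nu(\chi(w_j)q)$.
> 2. For $\varsigma=+1$ and then $\varsigma=-1$, test whether $\varsigma(D_jq-b_j)+\mathrm{Lap}(2\tau/(3\lambda))\ge3\tau+Z$. Stop at the first test that fires.
> 3. If a test fired, update $w_j\leftarrow w_j+\varsigma\tau q/32$ and redraw $Z$. Abort if this was the $\Gamma_j$-th update of $w_j$. Otherwise go back to step 1.
>
> Return $b_1+\dots+b_m$.

The $D_j$ telescope, so the answer is close to $\hat P_m(yq)$. For $j\ge2$, the difference $D_j$ is pure sampling noise, and a function built from few updates cannot correlate much with it. This lets the update budgets $\Gamma_j$ halve from level to level. With high probability the last level is never updated, so $S_m$ is not overfitted.

*Third*, we run one of three **actors**. They use a logarithmic integer $\Lambda$ and the clipping level $\xi=1+\sqrt{2\Lambda}$. Oracles are in buffer mode unless stated otherwise, and different oracles hold disjoint data.

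**Actor I (random directions).** Let $\sigma=\epsilon/(30K)$. At the current $\theta$, draw $u\sim N(0,I_d)$ and submit
$$q=\chi\!\left(\frac{\Omega(\theta+\sigma u;\cdot)-\Omega(\theta;\cdot)}{\sigma G\xi}\right).$$
Move to $\theta+\sigma u$ if the answer is at least $\epsilon/(2G\xi)$. Return $\theta$ after $\Lambda$ consecutive rejections.

The other two actors form gradient estimates $g_t$. They return $\theta_t$ if $\|g_t\|\le3\epsilon/4$, and otherwise set
$$\theta_{t+1}=\theta_t+\frac{\epsilon}{4L}\,\frac{g_t}{\|g_t\|}.\tag{3}$$

**Actor II (dyadic variance reduction).** Let $p=\lceil\log_2(G/\epsilon)\rceil$ and keep oracles numbered $0,\dots,p$. At time $t$, let $j\le p$ be the largest index such that $2^j$ divides $t$.

- If $j=p$, put $v=\nabla\Omega(\theta_t;\cdot)$ and $g_t=\hat v$.
- If $j<p$, put $v=\nabla\Omega(\theta_t;\cdot)-\nabla\Omega(\theta_{t-2^j};\cdot)$ and $g_t=g_{t-2^j}+\hat v$.

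To compute $\hat v$, draw a uniformly random orthonormal basis $u_1,\dots,u_d$. Submit the $d$ queries $\chi\big(\sqrt d\,\langle u_i,v\rangle/(2^j\epsilon\xi)\big)$ to oracle $j$. From the answers $x_i$, form $\hat v=2^j\epsilon\xi\,d^{-1/2}\sum_ix_iu_i$.

**Actor III (reward model).** Run an outer oracle in population mode. Its evaluations come from an inner oracle that holds only reward-free data and uses $y\equiv1$. At $\theta_t$, submit queries $\chi\big(\langle u,\nabla\Omega(\theta_t;\cdot)\rangle/(G\xi)\big)$ to the outer oracle, each with a fresh $u\sim N(0,I_d)$. Continue until $\Lambda$ consecutive queries cause no update.

Meanwhile, track the mean of $h=\hat r\,\nabla\Omega(\theta;\cdot)$ by SPIDER on fresh reward-free samples. Whenever $\hat r$ or $\theta$ changes, add to the estimate the average change of $h$ on $b$ samples. At the start and at every $\ell$-th change, instead replace the estimate by the average of $h$ on $\ell b$ samples. Let $g_t$ be the estimate when the queries at $\theta_t$ end.

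### 3.2 Theoretical Analysis

The constants in the following assumptions are known to the algorithm.

**Assumption 1 (Smooth policy).** The map $\theta\mapsto\log\pi_\theta(a|s)$ is twice continuously differentiable, and for all $\theta,s,a$,
$$\|\nabla\log\pi_\theta(a|s)\|\le W,\qquad\|\nabla^2\log\pi_\theta(a|s)\|\le U.$$
We let $\kappa\le dU$ be any uniform bound on $\|\nabla^2\log\pi_\theta(a|s)\|_*$.

**Assumption 2 (Bounded trace).** The weight in (2) satisfies $\Omega(\theta;z)\le B$ for all $H$, $\theta$ and $z$.

**Assumption 3 (Uniform mixing).** For all $s$ and $t$, $\|P_\mu^t(s,\cdot)-d_\mu\|_{\rm TV}\le2^{-\lfloor t/t_{\rm mix}\rfloor}$.

Assumption 1 is the policy assumption of Lyu et al. [2020]. Assumption 2 plays the role of their almost-sure bound on the gradient estimate. It holds, for example, when $\rho_t\le\bar\rho$ and $\bar\gamma\bar\rho<1$. It is a real restriction, since it excludes the regime in which products of importance ratios blow up.

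**Theorem 1.** *Under Assumptions 1–3, let $\epsilon,\beta\in(0,1/2]$ and*
$$d_\epsilon=\min\{\kappa/\epsilon,\ d,\ \epsilon^{-3}\}.$$
*Run CARPS at accuracy $\epsilon/2$, using Actor I, II or III according to which term attains the minimum. With probability at least $1-\beta$, it returns an $\epsilon$-solution. It reads*
$$\tilde O\big(\epsilon^{-2}+\sqrt{d_\epsilon}\,\epsilon^{-3/2}\big)$$
*transitions of one behavior trajectory and observes the reward on only $\tilde O(\epsilon^{-2})$ of them.*

*The hidden factors are polynomial in $B,W,U,t_{\rm mix},1/(1-\bar\gamma)$ and $\log(1/(\epsilon\beta))$. They do not otherwise depend on $d$, $\kappa$, or the numbers of states and actions. The number of arithmetic operations, random draws, and evaluations of the policy and its score is polynomial in $d$ and the trajectory length.*

The reuse of data rests on the following property of the oracle.

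**Proposition 1.** *Let $\alpha\in(0,1]$ and $\beta\in(0,1/2]$, and let the buffers be i.i.d. from $P$. Suppose that at most $k$ queries are chosen by a procedure that sees the evaluations and test outcomes, and whose other inputs are independent of the buffers and the oracle's noise. In population mode, assume the same of the source of evaluations.*

*With probability at least $1-\beta$, the following holds (in population mode, provided every evaluation has error at most $\tau$). Algorithm 1 does not abort, and after each query $q$, both its answer and $\nu(\hat rq)$ are within $\alpha$ of $P(yq)$.*

*The oracle uses $\tilde O(\alpha^{-2})$ rewarded samples. In buffer mode it also uses $\tilde O(\sqrt k/\alpha+\alpha^{-2})$ reward-free samples. Here $\tilde O$ hides powers of $\log(k/(\alpha\beta))$.*

The total sample size in Proposition 1 is the bound of Gribelyuk et al. [2026]. We need two further properties: the number of rewards is polylogarithmic in $k$, and the oracle maintains an explicit, slowly changing reward model. We therefore give a full proof.

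| Method | Transitions | Rewards |
|---|---|---|
| VOMPS, as reported [Lyu et al., 2020] | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Plain replay, by uniform convergence | $d\,\epsilon^{-2}$ | $d\,\epsilon^{-2}$ |
| Gradient ascent with the bound of Gribelyuk et al. [2026] | $\sqrt d\,\epsilon^{-2}$ | $\sqrt d\,\epsilon^{-2}$ |
| CARPS, Actor I | $(1+\sqrt\kappa)\,\epsilon^{-2}$ | $\epsilon^{-2}$ |
| CARPS, Actor II | $\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}$ | $\epsilon^{-2}$ |
| CARPS, Actor III | $\epsilon^{-3}$ | $\epsilon^{-2}$ |
| Lower bound (Theorem 3) | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

*Table 1: Cost of reaching $\|\nabla J\|\le\epsilon$, up to logarithms. The third row is obtained by substituting $k=d/\epsilon^2$ into their bound.*

**Remark 1.** For fixed $d$, plain replay already has exponent two. The gain in Theorem 1 is the removal of the factor $d$. We do not claim that the transition bound is tight when $d_\epsilon\gg1/\epsilon$.

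### 3.3 Extension to General Stochastic Objectives

The actors use only (1). Taking $y\equiv1$ covers every stochastic objective whose sample functions satisfy (1).

**Theorem 2.** *Assume (1) and i.i.d. samples. Let $0<\epsilon\le G$ and $\beta\in(0,1/2]$, and define*
$$n_{\rm I}=\frac{G^2+G\sqrt{\Delta K}}{\epsilon^2},\qquad n_{\rm II}=\frac{G^2}{\epsilon^2}+\frac{\sqrt d\,G}{\epsilon}+\frac{\sqrt{d\Delta LG}}{\epsilon^{3/2}},\qquad n_{\rm III}=\frac{G^3+G\Delta L}{\epsilon^3}.$$
*With probability at least $1-\beta$, Actor $A\in\{\mathrm{I,II,III}\}$ returns $\theta$ with $\|\nabla F(\theta)\|\le\epsilon$ and $F(\theta)\ge F(\theta_0)$. It uses $\tilde O(G^2/\epsilon^2)$ rewarded samples and $\tilde O(n_A)$ reward-free samples, where $\tilde O$ hides powers of $\log(n_A/\beta)$.*

## 4 Examples and Lower Bound

### 4.1 Policy Classes

For a log-linear policy $\pi_\theta(a|s)\propto\exp\langle\theta,\varphi(s,a)\rangle$ with $\|\varphi\|\le1$, the log-policy Hessian is minus the covariance of $\varphi$. We may thus take $W=2$ and $U=\kappa=1$. Under Assumptions 2 and 3, $\tilde O(\epsilon^{-2})$ transitions then suffice in every dimension. Likewise, $\kappa\le rU$ for any policy that satisfies Assumption 1 and depends on $\theta$ through $r$ state-dependent linear forms.

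Uniform convergence cannot give this result, even for log-linear policies. Take $\gamma=\hat\gamma=0$ and $\hat i\equiv1$. Let the states be uniform on $\{1,\dots,d\}$, the actions uniform on $\{\pm1\}$, and the rewards independent fair signs. Let the log-odds of action $+1$ be $\vartheta+\theta_s$.

Here $J\equiv0$. Let $Y_s$ be the sum of $a_ir_i$ over the visits to $s$ among $n\ge d$ samples. Setting the log-odds to zero where $Y_s>0$ and saturating the others drives the empirical derivative in $\vartheta$ to $\frac1{2n}\sum_s(Y_s)_+$. This has mean of order $\sqrt{d/n}$.

### 4.2 Lower Bound

**Theorem 3.** *Let $\epsilon\le1/100$. There are two problems with the same one-parameter log-linear policy class, satisfying Assumptions 1–3 with absolute constants, with the following property. Any algorithm that observes at most $n$ rewards and returns an $\epsilon$-solution on both with probability at least $2/3$ has $n\ge1/(600\epsilon^2)$. This holds with unlimited reward-free data. For another one-parameter policy class, the same bound holds when only $\|\nabla J\|\le\epsilon$ is required.*

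## 5 Related Work

The first related line of work is variance-reduced policy gradient [Papini et al., 2018; Xu et al., 2020; Lyu et al., 2020]. Paczolay et al. [2026] prove an $\epsilon^{-3}$ lower bound in a black-box model that hides states and actions. Cesani et al. [2026] study the minimax optimality of variance-reduced policy gradient. Our setting has observed trajectories and one behavior policy that covers the whole class.

The second line is sample reuse in nonconvex optimization. Uniform convergence of gradients gives bounds that grow with the dimension or the parameter norm [Mei et al., 2018; Foster et al., 2018]. Zhou et al. [2020] use differential privacy to control population gradients. Arora et al. [2023] obtain the rate $(\sqrt d/n)^{2/3}$ for the *empirical* gradient at constant privacy, which corresponds to our term $\sqrt d\,\epsilon^{-3/2}$. Their general population bound retains the term $n^{-1/3}$. They also report a dimension-free bound with statistical term $n^{-1/2}$ for single-index generalized linear losses. The weight (2) is in general not of that form.

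The third line is adaptive data analysis [Dwork et al., 2015; Bassily et al., 2016]. Gribelyuk et al. [2026] prove the bound $\tilde O(\sqrt k/\alpha+\alpha^{-2})$ by reweighting a privately accessed sample. We claim no novelty for that bound or for that approach. Huh [2026] obtains logarithmic dependence on $k$ efficiently for dense distributions. Updating a model only when a private test fails goes back to Hardt and Rothblum [2010]. Lemma 1 is a variant of the multiplicative generalization bound of Feldman and Steinke [2017].

The actors also draw on known devices. Random-direction search with a cost governed by the Hessian trace appears in Yue et al. [2023]. Tree-structured variance reduction appears in Asi et al. [2021] and Arora et al. [2023]. Estimating a vector by queries in a random basis is due to Feldman et al. [2017].

## 6 Conclusion

With smooth policies, bounded traces and uniform mixing, a whole off-policy search needs, up to logarithms, no more rewards than a single gradient estimate. The same is true of transitions for log-linear policies and for any class with at most $1/\epsilon$ parameters. Open questions include the exact transition complexity in intermediate dimensions and the extension to unbounded traces.

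# Appendix

## A Hyperparameters

Below, $c$ is a sufficiently large absolute constant.

**Oracle.** Given $k,\alpha,\beta$, let $m$ be the least positive integer with $2^{m-1}\ge128(6m/\alpha)^2$. Set
$$\tau=\frac{\alpha}{6m},\qquad N=mk+2^m,\qquad\lambda=c\log\frac{k}{\alpha\beta},$$
$$n=\Big\lceil\frac{1000\lambda^2}{\tau^2}\Big\rceil,\qquad n_0=\Big\lceil\frac{1000\lambda^2\sqrt N}{\tau}\Big\rceil .$$
By the choice of $m$, we have $256/\tau^2\le2^m\le512/\tau^2$, and hence $n_0\ge n$. Every run makes fewer than $2^m$ updates, at most $N$ evaluations and at most $2N$ tests. For large $c$, $2N+1\le e^\lambda$.

**Actors.** Actor $A$ takes $\Lambda=\lceil c\log(n_A/\beta)\rceil$ and gives each oracle failure probability $2^{-\Lambda}$. It halts after $T$ iterates at the latest, or when an oracle aborts.

- Actor I uses $T=\lfloor120\Delta K/\epsilon^2\rfloor+1$, $k=\Lambda T$ and $\alpha=\epsilon/(8G\xi)$.
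- Actor II uses $T=\lfloor16\Delta L/\epsilon^2\rfloor+1$. Oracle $j$ has $k_j=d\lceil T/2^j\rceil$ and $\alpha_j=2^{-j}/(8\xi(p+1))$.
- Actor III uses the same $T$ as Actor II. The outer oracle has $\alpha=\epsilon/(32G\xi)$ and $k=\Lambda(T+2^m)$. In terms of the outer parameters, the inner oracle answers $N$ queries at accuracy $\tau/32$, and its answers are multiplied by $32$. Finally, $\ell=\lceil G/\epsilon\rceil$ and $b=1024\Lambda(32m)^2\ell$.

## B Proof of Proposition 1

A randomized algorithm is *$(\varrho,\delta)$-private* if $\Pr(E\mid S)\le e^\varrho\Pr(E\mid S')+\delta$ for every output event $E$ and all inputs $S,S'$ that differ in one sample. We use three facts from Dwork and Roth [2014, Theorems 3.6, 3.23 and 3.20]. Suppose each statistic changes by at most $x$ when one sample is replaced.

1. Releasing a statistic plus $\mathrm{Lap}(s)$ is $(x/s,0)$-private.
2. Compare adaptively chosen statistics, each perturbed by $\mathrm{Lap}(2s)$, with one threshold perturbed by $\mathrm{Lap}(s)$, and stop at the first exceedance. This is $(2x/s,0)$-private.
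3. For $\varrho\le1$, an adaptive composition of $r$ algorithms that are each $(\varrho,0)$-private is $(\varrho\sqrt{2r\lambda}+2r\varrho^2,\ e^{-\lambda})$-private.

**Lemma 1.** *Let $x_1,\dots,x_n$ be i.i.d. from $P$, with empirical measure $\hat P$. Let $V$ be the output of a $(\ln2,e^{-\lambda})$-private algorithm, where $\lambda\ge1$. Let $\psi$ be a $[0,1]$-valued function determined by $V$. With probability at least $1-(2n+2)e^{-\lambda}$,*
$$\hat P\psi\le4P\psi+5\lambda/n\qquad\text{and}\qquad P\psi\le4\hat P\psi+5\lambda/n .$$

*Proof.* Let $p_i=\mathbb E[\psi(x_i)\mid V,x_{<i}]$, and let $x'$ be an independent draw from $P$. Exchanging $x_i$ with $x'$ and using privacy gives, for every $[0,1]$-valued $f$,
$$\mathbb Ef(V,x_{<i},x_i)\le2\,\mathbb Ef(V,x_{<i},x')+e^{-\lambda}.$$
The same inequality holds with $x_i$ and $x'$ interchanged.

Take $f=\psi(x)\mathbf 1\{p_i>2P\psi\}$ in the first inequality and $f=\psi(x)\mathbf 1\{P\psi>2p_i\}$ in the second. This gives
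$$\mathbb E(p_i-2P\psi)_+\le e^{-\lambda},\qquad\mathbb E(P\psi-2p_i)_+\le e^{-\lambda}.$$
By Markov's inequality, except with probability $2ne^{-\lambda}$,
$$\sum_ip_i\le2nP\psi+1,\qquad nP\psi\le2\sum_ip_i+1 .$$

On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{i\le t}(\psi(x_i)-2p_i)$ and $\exp\sum_{i\le t}(p_i/2-\psi(x_i))$ are supermartingales for the filtration generated by $(V,x_{\le t})$. Except with probability $2e^{-\lambda}$, therefore,
$$n\hat P\psi\le2\sum_ip_i+\lambda,\qquad\sum_ip_i\le2n\hat P\psi+2\lambda .$$
Combining the last two displays proves the lemma. ∎

*Proof of Proposition 1.* Draw all Laplace variables in advance. There are at most $4N$ of them. Let $V$ consist of the evaluations, the test outcomes and all inputs external to the oracle. Then $V$ determines every query and every $w_j$. In Steps 1, 2 and 4, $w_j$ denotes its value when the run ends, including the last update if the run aborts.

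**Step 1: comparison up to constant factors.** Fix $S_0$ and regard the rewarded buffers as one data set. It is accessed through at most $2^m$ successive runs of the procedure in Fact 2. Each run has $x=2/n$, and so $\varrho=12\lambda/(n\tau)$.

Now fix the rewarded buffers instead. In buffer mode, $S_0$ is accessed through at most $N$ releases as in Fact 1. Each has $x=64/n_0$, and so $\varrho=192\lambda/(n_0\tau)$.

In both cases $\varrho\sqrt r\le0.272/\lambda$. By Fact 3, $V$ is $(\ln2,e^{-\lambda})$-private with respect to each buffer.

Define
$$\phi(x)=\tfrac12\chi(x)^2+(|x|-1)_+ .$$
Then $\phi'=\chi$ is $1$-Lipschitz and $0\le\phi(x)\le|x|$. Also $|w_j|\le\tau\Gamma_j/32\le\Gamma_j/50$. Put $\zeta_j=\lambda\Gamma_j/(10n)$. Applying Lemma 1 after division by $\Gamma_j/50$ gives
$$P\phi(w_j)\le4\nu\phi(w_j)+\zeta_j,\qquad\hat P_i(|w_j|-1)_+\le4P(|w_j|-1)_++\zeta_j\tag{4}$$
for all $j$ and all $i\in\{j-1,j\}$ with $i\ge1$. The failure probability is at most $3m(2n_0+2)e^{-\lambda}$. In population mode the first inequality is trivial.

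**Step 2: few updates cannot fit noise.** Fix $j\ge2$. Condition on the external inputs, the Laplace variables, and every buffer other than $S_{j-1}$ and $S_j$.

These two buffers enter only the tests at levels $j-1$, $j$ and $j+1$. The run is therefore determined by the positions, among at most $2N$ tests, at which those levels fire. They fire at most $4\Gamma_j$ times. Hence $w_j$ lies in a family of at most
$$(2N+1)^{4\Gamma_j}\le e^{4\lambda\Gamma_j}$$
functions, and this family does not depend on $S_{j-1}$ or $S_j$.

For a fixed $f$ with $|f|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E\exp(nD_jf)=\big(Pe^{yf}\cdot Pe^{-yf}\big)^n\le\exp(2nPf^2).$$
Markov's inequality and a union bound show that, except with probability $e^{-\lambda}$,
$$D_j\chi(w_j)\le2P\chi(w_j)^2+5\lambda\Gamma_j/n.\tag{5}$$

**Step 3: every update lowers a potential.** Except with probability $4Ne^{-\lambda}$, every Laplace variable is at most $\lambda$ times its scale in absolute value. The total noise in each test is then at most $\tau$. Each evaluation also has error at most $\tau$; in population mode this is the proviso of the proposition.

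When a test fires, it follows that
$$\varsigma\big(D_jq-32\nu(\chi(w_j)q)\big)\ge\tau .$$
Define $\Phi_j(w)=32\nu\phi(w)-D_jw$. By the smoothness of $\phi$, the update changes $\Phi_j(w_j)$ by at most
$$-\frac{\tau^2}{32}+16\Big(\frac{\tau}{32}\Big)^2=-\frac{\tau^2}{64}.$$
Since $\Phi_j(0)=0$, an abort at level $j$ implies
$$\Phi_j(w_j)\le-\Gamma_j\tau^2/64.\tag{6}$$

**Step 4: there is no abort.** Note that $|w-\chi(w)|=(|w|-1)_+$. For $j\ge2$, (4) and (5) give
$$\begin{aligned}D_jw_j&\le D_j\chi(w_j)+(\hat P_j+\hat P_{j-1})(|w_j|-1)_+\\&\le8P\phi(w_j)+2\zeta_j+5\lambda\Gamma_j/n\\&\le32\nu\phi(w_j)+6\lambda\Gamma_j/n .\end{aligned}$$
Thus $\Phi_j(w_j)\ge-6\lambda\Gamma_j/n$. This contradicts (6), because $n>384\lambda/\tau^2$.

For $j=1$, (4) gives
$$D_1w_1\le1+\hat P_1(|w_1|-1)_+\le1+16\nu\phi(w_1)+5\zeta_1 .$$
Thus $\Phi_1(w_1)\ge-1-\lambda\Gamma_1/n$. This also contradicts (6), because $\Gamma_1\ge128/\tau^2$ and $n>128\lambda/\tau^2$.

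**Step 5: accuracy.** When the oracle leaves level $j$, neither test has fired, so $|D_jq-b_j|\le4\tau$. Summing over $j$ shows that the answer is within $4m\tau$ of $\hat P_m(yq)$. Hence $\nu(\hat rq)$ is within $5m\tau$ of it.

Consider the modified run in which no level-$m$ test is allowed to fire. Its queries are independent of $S_m$. By Hoeffding's inequality, all of them satisfy $|\hat P_m(yq)-P(yq)|\le\tau$, except with probability $2ke^{-\lambda}$. Since $\Gamma_m=1$, a real run that does not abort coincides with the modified run. Both errors are therefore at most $6m\tau=\alpha$.

The total failure probability is $O((N+mn_0)e^{-\lambda})$, which is at most $\beta$ for large $c$. The sample counts are $mn$ and $n_0$. ∎

## C Proof of Theorem 2

**Lemma 2.** *Let $f$ be Lipschitz and twice continuously differentiable, with $\|\nabla^2f\|_*\le K$ everywhere. For $u\sim N(0,I_d)$, let $X=(f(\theta+\sigma u)-f(\theta))/\sigma$. Then*
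$$|\mathbb EX|\le\sigma K/2,\qquad\mathbb E\big(X-\langle\nabla f(\theta),u\rangle\big)^2\le\tfrac94\sigma^2K^2 .$$

*Proof.* Write $\mathcal H_tf(\theta)=\mathbb Ef(\theta+\sqrt t\,u)$. The heat equation gives
$$\mathcal H_tf-f=\frac12\int_0^t\mathcal H_s(\operatorname{tr}\nabla^2f)\,ds .$$
Taking $t=\sigma^2$ proves the first claim.

For bounded $\psi$ we have $\nabla\mathcal H_s\psi(\theta)=s^{-1/2}\,\mathbb E[u\,\psi(\theta+\sqrt s\,u)]$, which has norm at most $\|\psi\|_\infty/\sqrt s$. So $\mathcal H_tf-f$ is $K\sqrt t$-Lipschitz, and
$$\|\mathbb E\nabla f(\theta+\sigma u)-\nabla f(\theta)\|\le\sigma K .$$
Two applications of the Gaussian Poincaré inequality now give
$$\begin{aligned}\operatorname{Var}\big(X-\langle\nabla f(\theta),u\rangle\big)&\le\mathbb E\|\nabla f(\theta+\sigma u)-\nabla f(\theta)\|^2\\&\le\sigma^2\,\mathbb E\|\nabla^2f(\theta+\sigma u)\|_F^2+\sigma^2K^2\le2\sigma^2K^2 .\end{aligned}$$
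Adding the squared mean proves the second claim. ∎

We also need a clipping bound. If $\Pr(|Y|>R(1+t))\le2e^{-t^2/2}$ for all $t\ge0$, then
$$\mathbb E(|Y|-R\xi)_+^2\le R^2\int_0^\infty4t\,e^{-\Lambda-t^2/2}\,dt=4R^2e^{-\Lambda}.\tag{7}$$

*Proof of Theorem 2.* Call an event *negligible* if its probability is at most $0.9^\Lambda$ times a fixed polynomial in $n_A$ and $\Lambda$. For large $c$, the negligible events below have total probability at most $\beta$.

Proposition 1 applies to each oracle, with the actor and the other oracles treated as external. We may thus assume that every oracle meets its guarantee. Random directions are drawn independently of the past, so (7) applies to them conditionally on the past.

**Actor I.** Let
$$Y(u,z)=\frac{\Omega(\theta+\sigma u;z)-\Omega(\theta;z)}{\sigma},\qquad X(u)=P(yY)=\frac{F(\theta+\sigma u)-F(\theta)}{\sigma}.$$
For fixed $z$, the function $Y$ is $G$-Lipschitz in $u$, and $|\mathbb E_uY|\le\epsilon/60\le G$ by Lemma 2. Gaussian concentration therefore gives (7) with $R=G$.

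By Jensen's and Markov's inequalities, outside a negligible event the clipping error $P(|Y|-G\xi)_+$ is at most $\epsilon/8$ at every query. Each answer, multiplied by $G\xi$, is then within $\epsilon/4$ of $X$.

An accepted move thus has $X\ge\epsilon/4$, and it raises $F$ by at least $\sigma\epsilon/4=\epsilon^2/(120K)$. So fewer than $T$ moves are accepted, and the actor returns within its budget.

A move with $X\ge3\epsilon/4$ is always accepted. If $\|\nabla F(\theta)\|>\epsilon$, then $\langle\nabla F(\theta),u\rangle\ge\epsilon$ with probability at least $0.15$. By Lemma 2 and Markov's inequality,
$$\Pr\big(|X-\langle\nabla F(\theta),u\rangle|>\epsilon/4\big)\le36\sigma^2K^2/\epsilon^2=0.04 .$$
Hence $\Pr(X\ge3\epsilon/4)\ge0.1$. The probability that some iterate with gradient norm above $\epsilon$ draws $\Lambda$ consecutive directions with $X<3\epsilon/4$ is at most $T\cdot0.9^\Lambda$, which is negligible.

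The sample counts follow from Proposition 1, since $\alpha^{-2}=\tilde O(G^2/\epsilon^2)$ and $\sqrt k/\alpha=\tilde O(n_{\rm I})$.

**The ascent step (3).** Suppose that at every iterate
$$\|g_t-\nabla F(\theta_t)\|\le\epsilon/4.\tag{8}$$
If the actor returns $\theta_t$, then $\|\nabla F(\theta_t)\|\le\epsilon$. Otherwise $\langle\nabla F(\theta_t),g_t/\|g_t\|\rangle\ge\epsilon/2$, and smoothness gives
$$F(\theta_{t+1})-F(\theta_t)\ge\frac{\epsilon}{4L}\Big(\frac\epsilon2-\frac\epsilon8\Big)\ge\frac{\epsilon^2}{16L}.$$
The actor therefore returns within $T$ iterates. It remains to verify (8) and count samples.

**Actor II.** A vector sent to oracle $j$ satisfies $\|v(z)\|\le2^j\epsilon$. For $j<p$ this follows from (3) and smoothness, and for $j=p$ it follows from $G\le2^p\epsilon$.

By the spherical cap bound, $Y_i=\sqrt d\,\langle u_i,v(z)\rangle$ satisfies (7) with $R=2^j\epsilon$. The squared clipping error of $\hat v$ is at most $d^{-1}\sum_iP(|Y_i|-R\xi)_+^2$, whose mean is at most $4R^2e^{-\Lambda}$. Outside a negligible event, every clipping error is at most $\epsilon/(8(p+1))$.

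The errors of the oracle contribute at most $R\xi\alpha_j=\epsilon/(8(p+1))$ in norm. Hence $\|\hat v-P(yv)\|\le\epsilon/(4(p+1))$.

When $j<p$, the index $t-2^j$ is divisible by $2^{j+1}$. So $g_t$ is a sum of at most $p+1$ estimates whose targets telescope to $\nabla F(\theta_t)$. This proves (8).

Oracle $j$ is used only at multiples of $2^j$, so it receives at most $k_j$ queries. It needs $\tilde O(4^j)$ rewarded samples and
$$\tilde O\Big(4^j+2^j\sqrt d+\sqrt{dT2^j}\Big)$$
reward-free samples. Summing over $j$ and using $2^p\le2G/\epsilon$ gives the stated counts.

**Actor III.** The inner oracle makes every evaluation $\tau$-accurate. After each outer query, Proposition 1 therefore gives $|P((y-\hat r)q)|\le\alpha$.

We have $|y-\hat r|\le1+32m$, and $Y=\langle u,\nabla\Omega\rangle$ satisfies (7) with $R=G$. Outside a negligible event, $(1+32m)\,P(|Y|-G\xi)_+\le\epsilon/32$ at every query.

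Let $v=P\big((y-\hat r)\nabla\Omega(\theta_t;\cdot)\big)$ for the current model. A query that causes no update must then satisfy
$$|\langle u,v\rangle|\le G\xi\alpha+\epsilon/32=\epsilon/16 .$$

Divide the queries into streaks, each ending with a query that causes an update or with the $\Lambda$-th query that does not. There are at most $T+2^m$ streaks, so the query budget suffices. The vector $v$ is determined at the start of a streak. If $\|v\|>\epsilon/8$, a fresh direction satisfies $|\langle u,v\rangle|\le\epsilon/16$ with probability below $1/2$. Outside a negligible event, the queries at each $\theta_t$ thus end with
$$\|\nabla F(\theta_t)-Ph\|=\|v\|\le\epsilon/8.\tag{9}$$

It remains to bound the tracking error. Always $\|h\|\le32mG$. A model update changes $h$ by at most $G\tau\le\epsilon$, and a step (3) changes it by at most $8m\epsilon$. Both are at most $32m\epsilon$.

Between restarts, the tracking error is a martingale in the fresh samples. The squared bounds on its increments sum to at most
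$$\frac{4(32m)^2G^2}{\ell b}+\frac{4\ell(32m)^2\epsilon^2}{b}\le\frac{\epsilon^2}{128\Lambda}.$$
A Euclidean martingale that starts at zero and has increments bounded by $c_i$ ever exceeds norm $x$ with probability at most $2\exp(-x^2/(2\sum c_i^2))$ [Pinelis, 1994, Theorem 3.5]. So the tracking error exceeds $\epsilon/8$ with probability at most $2e^{-\Lambda}$ per restart. Together with (9), this proves (8).

There are at most $T+2^m=\tilde O((\Delta L+G^2)/\epsilon^2)$ changes of $h$. Tracking uses at most $2b(T+2^m)+\ell b=\tilde O(n_{\rm III})$ samples. The inner oracle uses $\tilde O(\sqrt N\,G/\epsilon+G^2/\epsilon^2)=\tilde O(n_{\rm III})$ samples. Only the outer oracle sees rewards, and it uses $\tilde O(G^2/\epsilon^2)$ of them. ∎

## D Proof of Theorem 1

We may assume $B,W\ge1$.

**Truncation.** Expanding $d_{\hat\gamma}$ and $V_{\pi_\theta}$ as geometric series gives $J=\sum_{h\ge0}J_h$, where
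$$J_h=(1-\hat\gamma)\sum_{v=0}^h\hat\gamma^{h-v}\gamma^v\,\mathbb E_{s_0\sim d_\mu,\,\pi_\theta}\big[\hat i(s_{h-v})\,r_h\big].$$
We have $|J_h|\le(h+1)\bar\gamma^h$. The likelihood-ratio identity gives $\|\nabla J_h\|\le W(h+1)^2\bar\gamma^h$.

Unrolling (2) gives
$$\Omega=\sum_{h=0}^{H-1}c_h\prod_{t=H-h}^H\rho_t,\qquad c_h=(1-\hat\gamma)\sum_{v=0}^h\hat\gamma^{h-v}\gamma^v\,\hat i(s_{H-v})\ge0 .$$
Let $P$ be the law of a stationary behavior segment. Then $s_{H-h}\sim d_\mu$, and a change of measure gives $F=\sum_{h<H}J_h$. Hence some
$$H=O\Big(\frac1{1-\bar\gamma}\log\frac{W}{(1-\bar\gamma)\epsilon}\Big)$$
ensures that $|J-F|\le\epsilon/2$ and $\|\nabla J-\nabla F\|\le\epsilon/2$ everywhere.

**Constants.** Let $\Pi$ be one of the products above and put $g=\nabla\log\Pi$, so that $\|g\|\le HW$. Then
$$\nabla\Pi=\Pi g,\qquad\nabla^2\Pi=\Pi\Big(gg^\top+\sum_t\nabla^2\log\pi_\theta(a_t|s_t)\Big).$$
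Since $c_h\ge0$ and $\Omega\le B$, the bounds (1) hold with
$$G=BHW,\quad L=B(H^2W^2+HU),\quad K=B(H^2W^2+H\kappa),\quad\Delta=2B .$$

Apply Theorem 2 with accuracy $\epsilon/2$ and failure probability $\beta/2$. On i.i.d. segments, the output satisfies $\|\nabla J\|\le\epsilon$ and $J\ge J(\theta_0)-\epsilon$. The three actors use, respectively,
$$\tilde O\big((1+\sqrt\kappa)\epsilon^{-2}\big),\qquad\tilde O\big(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}\big),\qquad\tilde O(\epsilon^{-3})$$
segments, of which $\tilde O(\epsilon^{-2})$ carry a reward. Actor I is selected only if $\kappa\le\epsilon^{-2}$, and Actor II only if $d\le\epsilon^{-3}$. The logarithmic factors therefore do not depend on $\kappa$ or $d$.

**One trajectory.** Let $n_*$ be the deterministic bound on the number of segments. Before each segment, discard $t_{\rm mix}\lceil\log_2(2n_*/\beta)\rceil$ transitions. By Assumption 3, the law of each segment given the previous ones is within total variation $\beta/(2n_*)$ of $P$. The joint law is therefore within $\beta/2$ of $P^{\otimes n_*}$, and the total failure probability is at most $\beta$.

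**Computation.** Each $w_j$ is a sum of fewer than $2^m$ stored queries. Each query is computed from (2) or its gradient at no more than two parameter vectors. The numbers of queries, tests and samples are polynomial in $d$ and $n_*$, and hence so is the total work. ∎

## E Proof of Theorem 3

Both constructions have one state, $\gamma=\hat\gamma=0$, $\hat i=1$, $\theta_0=0$, uniform behavior and rewards in $\{\pm1\}$. Assumptions 1–3 hold with absolute constants.

**Log-linear class.** Let $a\in\{\pm1\}$ and $\pi_\theta(a)\propto e^{a\theta}$. The mean reward is $4\varsigma\epsilon a$ for an unknown sign $\varsigma$, so $J=4\varsigma\epsilon\tanh\theta$. Stationarity forces $\tanh^2\theta\ge3/4$. The condition $J(\theta)\ge-\epsilon$ then forces $\theta$ to have sign $\varsigma$. The two problems thus have disjoint sets of $\epsilon$-solutions.

**Stationarity alone.** Let the actions be $(\pm1,0)$ and $(0,\pm1)$, and put $v_\theta=(\cos\theta,\sin\theta)$. Take
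$$\pi_\theta(a)=\frac{2+\langle a,v_\theta\rangle}8,\qquad\mathbb E[r\mid a]=\frac{\langle a,v_\omega\rangle}2,\qquad\omega\in\{0,20\epsilon\}.$$
Then $J=\frac18\cos(\theta-\omega)$. A point that is $\epsilon$-stationary for both problems would give
$$\sin(20\epsilon)\le|\sin\theta|+|\sin(\theta-20\epsilon)|\le16\epsilon,$$
which is false for $\epsilon\le1/100$.

In either construction, a successful algorithm distinguishes the two problems with error at most $1/3$. The reward-free data have the same law under both. The reward means lie in $[-\frac12,\frac12]$ and differ by at most $10\epsilon$, so each observed reward contributes at most $\frac43(10\epsilon)^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give $\frac{400}3\epsilon^2n\ge\frac29$, that is, $n\ge1/(600\epsilon^2)$. ∎
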